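\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Vfix}{V^{\mathrm{fix}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\title{Online Linear Optimization with Hints in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online linear optimization with hints on \emph{every} symmetric convex body, up to a factor $O(\log\log T)$ that depends on neither the body nor the dimension. The learner receives $K$ hints per round, and some unknown convex combination of them is weakly correlated with the cost in all but $B$ rounds. We show that such hints replace the sequential Rademacher complexity of the body by a local complexity of its caps, while $K$ and $B$ only delay the time at which this happens. It follows that hints give $O(\log T)$ regret if and only if the body is strongly convex, and $o(\sqrt T)$ regret if and only if it is strictly convex.
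\end{abstract}

\section{Introduction}

Online linear optimization (OLO) is a game of $T$ rounds. In round $t$ a learner picks $x_t$ from a convex set $\cB\subset\R^d$, sees a cost vector $c_t$, and pays $\ip{c_t,x_t}$. Its \emph{regret} is its total payment minus that of the best fixed point of $\cB$. Prediction with experts and online convex optimization both reduce to this game.

Without side information the game is well understood. In fixed dimension the optimal regret has order $\sqrt T$ \cite{zinkevich,kv}. For every norm and every dimension, it equals the sequential Rademacher complexity up to a factor of two \cite{rst}.

Following Hazan and Megiddo \cite{hm}, Dekel et al.\ \cite{dekel} gave the learner a \emph{hint} before each round: a vector with correlation at least $\alpha$ with the coming cost. They obtained $O(\log T)$ regret on strongly convex sets and $o(\sqrt T)$ on $q$-uniformly convex sets with $q<3$, and showed that $\Omega(\sqrt T)$ persists on polyhedra. Bhaskara, Cutkosky, Kumar and Purohit \cite{imperfect} allowed $B$ bad hints and gave dimension-free bounds in uniformly convex spaces. In the paper from which we start \cite{many}, they allowed $K$ hints per round on the Euclidean ball and competed with their best convex combination. They later showed that $O(\sqrt T)$ hints suffice on that ball \cite{sublinear}. A parallel line of work has no hints, but assumes that the cumulative cost grows linearly \cite{huang,kerdreux} or that the costs are stochastic with nonzero mean \cite{ti}; see also \cite{molinaro}.

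The upper bounds in these works assume a particular kind of curvature, and the lower bounds concern particular bodies. They leave open the basic question: \emph{given an action set, how much are hints worth?}

\paragraph{Our results.}
We answer this for every symmetric convex body $\cB$. Let $\|\cdot\|$ be the dual norm, in which costs are measured, and let $M$ range over martingales with $n$ steps of norm at most one. Put
\[
\Rad(n)=\sup_M\E\|M\|,\qquad
\Lambda_\alpha(n)=\sup_{\|z\|=\alpha n}\ \sup_M\ \big(\E\|z+M\|-\|z\|\big).
\]
The first quantity governs the regret without hints. The second measures the same fluctuation far from the origin. Theorem~\ref{thm:main} states that, for $T\ge\alpha^{-3}$ and with universal constants, the minimax regret $V_T$ satisfies
\[
\Rad(\tau)+\max_{n\le T}\Lambda_\alpha(n)\log\frac{eT}{n}
\ \lesssim\ V_T\ \lesssim\
\Rad(\tau)+\sum_{2^k\le T}\Lambda_\alpha(2^k),
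\]
where $\tau\approx\min\{T,\ B/\alpha+\log(K/\alpha)/\alpha^2\}$. The two sides are always within a factor $O(\log\log T)$. They have the same order when $\Lambda_\alpha(n)$ grows like a power of $n$ or of $\log n$. The algorithm needs no knowledge of $\alpha$, $B$ or $T$. Section~\ref{sec:apps} derives several consequences.
\begin{itemize}
\item Strong convexity is \emph{necessary} for $O(\log T)$ regret, and its constant determines the coefficient of $\log T$ in every norm. Strict convexity is necessary and sufficient for $o(\sqrt T)$ regret.
\item In fixed dimension, one linear optimization per round attains the upper bound on every body.
\item In every norm, $O(\Rad(T)/\alpha)$ hint queries attain the upper bound, and $o(\Rad(T)/\alpha)$ queries do not improve the order of the regret at all.
\item The growth condition of \cite{huang}, with no hints, obeys the same characterization.
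\end{itemize}

The upper bound combines the hints with a learner that ignores them. Its dichotomy between small and large cumulative cost was used on the Euclidean ball in \cite{sublinear}. The main new tool is in the lower bound. We show how to slow down an arbitrary martingale that is hard at one time scale so that it is equally hard at \emph{all} later scales. This produces the factor $\log(eT/n)$, on which the converse for strong convexity rests.

\section{Preliminaries}

Let $d\ge2$, let $\cB=-\cB\subset\R^d$ be a convex body, and let $\|c\|=\max_{u\in\cB}\ip{c,u}$. In round $t$ the learner sees hints $h_t^{(1)},\dots,h_t^{(K)}\in\cB$, plays $x_t\in\cB$, and receives $c_t$ with $\|c_t\|\le1$. With $S_t=c_1+\dots+c_t$, its regret is
\[
\regret_t=\sum_{s\le t}\ip{c_s,x_s}+\|S_t\|.
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Logarithms are natural, $k$ denotes a nonnegative integer, and $0<\alpha\le1/2$ throughout.

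For $w$ in the simplex $\Delta_K$ write $h_t(w)=\sum_iw_ih_t^{(i)}$. An input is \emph{$(\alpha,K,B)$-admissible} if some $w\in\Delta_K$ satisfies
\[
\ip{c_t,h_t(w)}\ge\alpha\|c_t\|
\]
in all but at most $B$ rounds. This is the scale-invariant condition of \cite{dekel}. The papers \cite{imperfect,many} use $\alpha\|c_t\|^2$ instead. The two agree for unit costs, and our lower bounds hold under both.

Let $V_T=V_T(\alpha,K,B)$ be the infimum over algorithms of the largest expected regret on an admissible input. It is nondecreasing in $K$ and $B$. Costs are linear, so a randomized algorithm can be replaced by the deterministic one that plays its mean action. Adaptive adversaries therefore give the same value.

\subsection{Local complexity}

Let $\eps_1,\eps_2,\dots$ be independent uniform signs. Let $\cM_n$ be the set of random vectors $M=\sum_{i=1}^n\eps_ib_i$, where each \emph{step} $b_i$ is a function of $\eps_1,\dots,\eps_{i-1}$ and $\|b_i\|\le1$.

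\begin{defn}[Local complexity]
For $r\ge0$ let
\[
\phi(r,n)=\sup\{\E\|z+M\|-r:\ \|z\|=r,\ M\in\cM_n\}.
\]
Set $\Rad(n)=\phi(0,n)$ and $\Lambda_\alpha(n)=\phi(\alpha n,n)$.
\end{defn}

For a unit vector $v$ we have $\|rv+M\|-r=\max_{u\in\cB}[\ip{M,u}-r(1-\ip{v,u})]$. So $\phi$ is a Rademacher average in which each action is penalized by its depth below a supporting hyperplane. It is a relative of local and offset Rademacher complexities \cite{bbm,rs}, with the offset supplied by the body rather than by the loss.

\begin{theorem}\label{thm:main}
Let $K\ge1$, $B\ge0$ and $T\ge\alpha^{-3}$ be integers. Put $\tau_0=B/\alpha+\log(K/\alpha)/\alpha^2$ and $\tau=\min\{T,\lceil\tau_0\rceil\}$. For every $\cB$,
\[
\Rad(\tau)+\max_{1\le n\le T}\Lambda_\alpha(n)\log\frac{eT}{n}
\ \lesssim\ V_T(\alpha,K,B)\ \lesssim\
\Rad(\tau)+\sum_{2^k\le T}\Lambda_\alpha(2^k).
\]
The upper bound holds for all $T\ge1$, and one algorithm attains it for all $\alpha$, $B$ and $T$.
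\end{theorem}

The ratio of the two sides is at most $1+\sum_{2^k\le T}1/\log(eT/2^k)\lesssim\log\log T$.

An adversary that must respect a hint $h$ can freely add noise orthogonal to $h$. We therefore also need a \emph{tangential} complexity: for $r>0$,
\[
\psi(r,n)=\sup\{\E\|z+M\|-\|z\|:\ h\in\cB,\ \ip{z,h}\ge r,\ M\in\cM_n\text{ has all steps in }h^\perp\}.
\]
The following properties are proved in Appendix~\ref{app:prop}. For $n=1$, part (c) is a classical property of moduli of smoothness \cite{figiel}.

\begin{proposition}\label{prop:phi}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The quantity $\E\|z+M\|-\|z\|$ does not increase as $z$ moves outward along a ray, so $\phi$ is nonincreasing in $r$. For all $z$, $r\ge0$ and $M\in\cM_n$, we have $\E\|z+M\|\le\max\{\|z\|,r\}+\phi(r,n)$.
\item $\psi(r,n)\le\phi(r,n)\lesssim\psi(r,n)$, and $\psi$ is subadditive in $n$.
\item $\phi(r/A,n)\lesssim A\,\phi(r,n)$ for all $A\ge1$.
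\item $\phi(r,n)\gtrsim\min\{\sqrt n,n/r\}$ and $\phi(r,n)\ge\Rad(n)-2r$.
\item $\Rad$ is nondecreasing and subadditive, and $\sum_{2^k\le n}\Rad(2^k)\lesssim\Rad(n)$.
\end{enumerate}
\end{proposition}

\section{Upper bound: Unknown $\alpha$ and $B$}\label{sec:upper}

Time is divided into epochs. Epoch $k$ has length $n=2^k$ and consists of rounds $n,\dots,2n-1$. The hints serve only to ensure that the algorithm has earned about $\alpha n$ before the epoch begins. Then either $\|S_{n-1}\|$ is equally large, and the epoch costs only the local complexity, or the algorithm is ahead of every comparator by enough to cover the difference.

\subsection{A learner that ignores the hints}

We use the sequential Rademacher relaxation of Rakhlin, Shamir and Sridharan \cite{rss},
\[
\Phi_j(z)=\sup_{M\in\cM_j}\E\|z+2M\|.
\]
It is convex and $1$-Lipschitz, so its subgradients lie in $\cB$. Moreover,
\begin{equation}\label{eq:relax}
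\Phi_j(z)\ge\|z\|\quad\text{and}\quad\E\,\Phi_j(z+2\eps c)\le\Phi_{j+1}(z)\quad\text{whenever }\|c\|\le1.
\end{equation}
In round $t$ of the epoch of length $n$, the \emph{base learner} proposes $y_t\in-\partial\Phi_{2n-1-t}(S_{t-1})$. The sum $S_t$ is never reset.

\begin{lemma}\label{lem:base}
For every round $t$ of the epoch of length $n$ and every $r\ge0$,
\[
\|S_t\|+\sum_{s=n}^t\ip{c_s,y_s}\ \le\ \Phi_n(S_{n-1})\ \le\ \max\{\|S_{n-1}\|,r\}+2\phi(r/2,n).
\]
\end{lemma}

\begin{proof}
Fix a round $s$, and let $j=2n-1-s$ and $D(c)=\Phi_j(S_{s-1}+c)-\Phi_j(S_{s-1})+\ip{c,y_s}$. The function $D$ is convex and nonnegative, and $D(0)=0$. By \eqref{eq:relax},
\[
D(c_s)\le\tfrac12D(2c_s)+\tfrac12D(-2c_s)\le\Phi_{j+1}(S_{s-1})-\Phi_j(S_{s-1}).
\]
That is, $\Phi_j(S_s)+\ip{c_s,y_s}\le\Phi_{j+1}(S_{s-1})$. Telescoping gives the first inequality. The second is Proposition~\ref{prop:phi}(a), applied to $S_{n-1}/2$ and $r/2$.
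\end{proof}

\subsection{Combining the learner with the hints}

Algorithm~\ref{alg} mixes $y_t$ with the actions $-h_t^{(i)}$. It uses the Prod update \cite{cms} in the asymmetric form of \cite{evendar,sani}, which loses at most a constant against one favored expert.

\begin{algorithm}[ht]
\caption{OLO with $K$ hints in an arbitrary norm}\label{alg}
\begin{algorithmic}
\FOR{$n=1,2,4,\dots$}
\STATE Set $\ell\gets\log(4Kn)$, $\eta\gets\min\{1/4,\sqrt{\ell/n}\}$, and $p_i\gets\eta/K$ for $i=1,\dots,K$
\FOR{$t=n,\dots,2n-1$}
\STATE Get the hints and $y_t\in-\partial\Phi_{2n-1-t}(S_{t-1})$, and set $W\gets1+\sum_ip_i$
\STATE Play $x_t\gets\big(y_t-\sum_ip_ih_t^{(i)}\big)/W$ and receive $c_t$
\STATE For each $i$, set $g_{t,i}\gets\ip{c_t,y_t+h_t^{(i)}}$ and $p_i\gets p_i(1+\eta g_{t,i})$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\bar g_t=\sum_ip_ig_{t,i}/W$, using the weights before the update. In the algorithm, $\bar g_t=\ip{c_t,y_t-x_t}$.

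\begin{lemma}\label{lem:prod}
For arbitrary numbers $g_{t,i}\in[-2,2]$, with sums over any initial segment of an epoch,
\[
\sum_t\bar g_t\ge-1\qquad\text{and}\qquad\sum_t\bar g_t\ge\max_i\sum_tg_{t,i}-10\sqrt{n\ell}.
\]
\end{lemma}

\begin{proof}
The weight $W$ starts at $1+\eta$ and is multiplied by $1+\eta\bar g_t$ in round $t$. So its final value satisfies $\log W\le\eta+\eta\sum_t\bar g_t$. Since $W\ge1$, the first claim follows. Next use $W\ge p_i$ and the bound $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. As $\log(K/\eta)\le\ell$, we get
\[
\sum_t(g_{t,i}-\bar g_t)\le1+\ell/\eta+4\eta n\le1+4\ell+5\sqrt{n\ell}.
\]
This proves the second claim if $\ell\le n$. Otherwise the trivial bound $4n$ suffices.
\end{proof}

The guarantee needs the hints to be correlated with the costs only cumulatively.

\begin{theorem}\label{thm:upper}
Suppose some $w\in\Delta_K$ satisfies $\sum_{s\le t}\ip{c_s,h_s(w)}\ge\alpha t-2B$ for all $t\le T$. Then Algorithm~\ref{alg} has $\regret_T\lesssim\Rad(\tau)+\sum_{2^k\le T}\Lambda_\alpha(2^k)$.
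\end{theorem}

\begin{proof}
Let $G_t=-\sum_{s\le t}\ip{c_s,x_s}$, so that $\regret_t=\|S_t\|-G_t$. Fix an epoch of length $n\le T$. Apply the second part of Lemma~\ref{lem:prod} to each earlier epoch, averaging over $i$ with weights $w$. Summing gives
\[
G_{n-1}\ge\alpha(n-1)-2B-25\sqrt{n\log(4Kn)}.
\]
There is a universal $C_0$ such that
\begin{equation}\label{eq:burn}
\alpha+2B+25\sqrt{n\log(4Kn)}\le\alpha n/2\qquad\text{for all }n\ge C_0\tau_0.
\end{equation}
For such $n$ set $r_n=\alpha n/2$, so that $G_{n-1}\ge r_n$. For smaller $n$ set $r_n=0$. In both cases, Lemma~\ref{lem:base} and the first part of Lemma~\ref{lem:prod} give, for $t$ in the epoch,
\begin{align*}
\regret_t&\le\max\{\|S_{n-1}\|,r_n\}-G_{n-1}+2\phi(r_n/2,n)+1\\
&\le\max\{\regret_{n-1},0\}+2\phi(r_n/2,n)+1.
\end{align*}
By induction, $\regret_T$ is at most the sum of $2\phi(r_n/2,n)+1$ over the epochs. Those with $n<C_0\tau_0$ contribute $O(\Rad(\tau))$ in total, by Proposition~\ref{prop:phi}(e). Each other epoch contributes $2\phi(\alpha n/4,n)+1\lesssim\Lambda_\alpha(n)$, by parts (c) and (d).
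\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
An admissible input with unit costs satisfies the hypothesis of Theorem~\ref{thm:upper}. For general costs, after playing $x_t$ we pass $c_t/\|c_t\|$ to Algorithm~\ref{alg} with probability $\|c_t\|$, and otherwise erase the round from its history. The retained rounds form an admissible input with unit costs and length at most $T$. For each fixed $u\in\cB$, the expected regret against $u$ on these rounds equals $\E\sum_{t\le T}\ip{c_t,x_t-u}$. Since the bound of Theorem~\ref{thm:upper} is nondecreasing in $T$, the claim follows.
\end{proof}

\section{Lower bounds}

\subsection{One fixed hint}

Let $\Vfix_T$ be the minimax regret when the adversary announces one vector $h\in\cB$ in advance and promises $\ip{c_t,h}\ge\alpha$ in every round. Clearly $V_T(\alpha,K,B)\ge\Vfix_T$.

We use adversaries whose running average is a martingale, as in the logarithmic lower bounds of \cite{aabr,huang}.

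\begin{lemma}\label{lem:urn}
Let $\theta_0,\dots,\theta_T$ be a martingale on a finite probability space, and let $c_t=\theta_{t-1}+t(\theta_t-\theta_{t-1})$. Suppose that, for a fixed $h\in\cB$, we always have $\|c_t\|\le1$ and $\ip{c_t,h}\ge\alpha$. Then
\[
\Vfix_T\ge\sum_{t=1}^Tt\,\E\big[\|\theta_t\|-\|\theta_{t-1}\|\big].
\]
\end{lemma}

\begin{proof}
We have $S_t=t\theta_t$, and the conditional mean of $c_t$ is $\theta_{t-1}$. So every learner has expected regret at least $T\,\E\|\theta_T\|-\sum_{t=1}^T\E\|\theta_{t-1}\|$. Now sum by parts.
\end{proof}

The increments of $\theta_t$ must shrink like $1/t$. We will traverse the tree of a given $M\in\cM_n$ with ever finer steps. The difficulty is that late rounds explore only a tiny part of the tree, where the norm might be linear. To avoid this, we start at a random point and keep the walk \emph{exactly stationary} as its step size decreases. Every round then collects its proportional share of $\E\|z+M\|-\|z\|$.

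\begin{theorem}\label{thm:amplify}
For all $1\le n\le T$, we have $\Vfix_T\gtrsim\Lambda_\alpha(n)\log(eT/n)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:phi}(b,c), $\Lambda_\alpha(n)\lesssim\psi(16\alpha n,n)$. So take $h\in\cB$, a point $z$ with $\ip{z,h}\ge16\alpha n$, and $M\in\cM_n$ with steps $b_i\in h^\perp$. Put $\Gamma=\E\|z+M\|-\|z\|$. It suffices to show $\Vfix_T\gtrsim\Gamma\log(eT/n)$.

If $\|z\|>12n$, shrink $z$ to have norm $12n$, and replace $h$ by a point of $\cB$ with $\ip{z,h}=12n$. This does not decrease $\Gamma$, by Proposition~\ref{prop:phi}(a). In either case,
\begin{equation}\label{eq:legal}
c=\frac z{16n}+\xi,\quad\|\xi\|\le\frac3{16},\quad\xi\in\text{span of the steps}
\quad\Longrightarrow\quad\|c\|\le1,\ \ \ip{c,h}\ge\alpha.
\end{equation}
Indeed, $\|c\|\le15/16$. If $z$ was not changed then $\ip{\xi,h}=0$, and if it was then $\ip{c,h}\ge9/16$.

\emph{The walk.} A \emph{node} is a sign string $e$ of length $|e|<n$. For $y\in[-1,1]$ define the position
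\[
\theta(e,y)=\frac1{16n}\Big(z+\sum_{i\le|e|}e_i\,b_i(e_1,\dots,e_{i-1})+y\,b_{|e|+1}(e)\Big).
\]
For $\delta\in\{1,\frac12,\frac14,\dots\}$, the states at \emph{resolution} $\delta$ are the pairs $(e,y)$ with $y\in\delta\mathbb Z\cap(-1,1)$. We use two kinds of moves.
\begin{itemize}[nosep]
\item A \emph{step} at resolution $\delta$ adds $\pm\delta$ to $y$ with equal probabilities. If $y$ reaches $\pm1$, we append this sign to $e$ and set $y=0$, which does not change the position. If $e$ now has length $n$, we \emph{restart} at $(\emptyset,0)$.
\item A \emph{refinement} from resolution $2\delta$ to $\delta$ adds $-\delta,0,\delta$ to $y$ with probabilities $\frac14,\frac12,\frac14$. It cannot reach $\pm1$.
\end{itemize}
Apart from restarts, both moves change the position by a vector of conditional mean zero.

\emph{Stationarity.} Consider the probability distribution
\[
\pi_\delta(e,y)=\frac{2^{-|e|}}n\,\delta\,(1-|y|).
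\]
A step preserves $\pi_\delta$. For $y\ne0$ this holds because $1-|y|$ is affine on each side of $0$ and vanishes at $\pm1$. The state $(e,0)$ receives mass $2^{-|e|}\delta(1-\delta)/n$ from its two neighbors and $2^{-|e|}\delta^2/n$ from its parent. For the root, the latter mass comes from restarts, which have total probability $\delta^2/n$.

A refinement maps $\pi_{2\delta}$ to $\pi_\delta$. Old grid points keep half of their mass, and a new grid point receives a quarter of the mass of each neighbor. By the same affinity, this is the required amount.

\emph{Gain of a step.} For any function $f$, summation by parts gives
\[
\sum_{y\in\delta\mathbb Z\cap(-1,1)}(1-|y|)\big[f(y+\delta)+f(y-\delta)-2f(y)\big]=\delta\big[f(1)+f(-1)-2f(0)\big].
\]
Apply this to $f_e(y)=\|\theta(e,y)\|$. Under $\pi_\delta$, the expected increase of the norm in one step, measured before any restart, is
\begin{equation}\label{eq:gain}
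\frac{\delta^2}n\sum_e2^{-|e|}\Big[\frac{f_e(1)+f_e(-1)}2-f_e(0)\Big]=\frac{\delta^2}n\cdot\frac\Gamma{16n},
\end{equation}
since the sum telescopes over the levels of the tree.

\emph{The schedule.} Let $\delta_t$ be the power of two in $\big(\frac n{2(n+t)},\frac n{n+t}\big]$. Then $\delta_0=1$ and $\delta_t\in\{\delta_{t-1},\delta_{t-1}/2\}$. Draw the initial state from $\pi_1$. In round $t$, refine if $\delta_t<\delta_{t-1}$, and then take one step at resolution $\delta_t$. Just before that step the state has law $\pi_{\delta_t}$.

Let $Y_t$ be the increase of the norm of the position in round $t$, before any restart. A refinement does not decrease the expected norm, so \eqref{eq:gain} gives
\begin{equation}\label{eq:total}
\sum_{t=1}^Tt\,\E Y_t\ge\frac\Gamma{64}\sum_{t=1}^T\frac t{(n+t)^2}\ge\frac\Gamma{512}\log\frac{eT}n.
\end{equation}
Here the terms with $t\le n$ sum to at least $1/8$, and each later term is at least $\frac1{4t}\ge\frac18\log\frac t{t-1}$.

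\emph{Removing the restarts.} The restarts cut the $T$ rounds into runs. Condition on the history up to the beginning of a run. Define $\theta_t$ to be the run's initial position until the run begins, to follow the walk during the run, and to stay at its final position afterwards. This is a martingale with
\[
\Big\|\theta_t-\frac z{16n}\Big\|\le\frac1{16},\qquad t\|\theta_t-\theta_{t-1}\|\le\frac{2t\delta_t}{16n}\le\frac18.
\]
By \eqref{eq:legal}, Lemma~\ref{lem:urn} applies. Hence the conditional expectation of $\sum tY_t$ over the run is at most $\Vfix_T$. The expected number of runs is at most
\[
1+\sum_{t\ge1}\frac{\delta_t^2}n\le1+\sum_{t\ge1}\frac n{(n+t)^2}\le2.
\]
So the left side of \eqref{eq:total} is at most $2\Vfix_T$.
\end{proof}

\subsection{Many hints and bad hints}

We next show that many hints or bad hints can be made useless for an initial period. Any input can then be \emph{padded} to length $T$ without lowering the regret. To do so, repeat the unit cost $v$ in the direction of the current sum (any unit $v$ if the sum is zero), with all hints satisfying $\ip{v,h}=1$.

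\begin{lemma}\label{lem:B}
For $B\ge1$ and $n=\min\{T,\lceil B/(4\alpha)\rceil\}$, we have $V_T(\alpha,1,B)\ge\Rad(n)/4$.
\end{lemma}

\begin{proof}
Take $M\in\cM_n$ with steps $b_t$. Since $d\ge2$, we can choose $u_t\in\cB$ and $v_t$, as functions of $b_t$, with
\begin{equation}\label{eq:uv}
\ip{b_t,u_t}=0,\qquad\|v_t\|=\ip{v_t,u_t}=1.
\end{equation}
Let $\zeta_t\in\{\alpha,-1/2\}$ be i.i.d.\ with mean zero and independent of the signs. Then $\Pr[\zeta_t<0]\le2\alpha$. Let $N$ be the minimum of $n$ and the time of the $B$th negative $\zeta_t$. By Markov's inequality, $q_t=\Pr[N\ge t]\ge1-2\alpha(n-1)/B\ge1/2$ for $t\le n$.

For $t\le N$ use the hint $u_t$ and the cost $c_t=\zeta_tv_t+\eps_tb_t/(4q_t)$, and then pad. The input is admissible, because $\|c_t\|\le1$ and $\ip{c_t,u_t}=\zeta_t$. Up to time $N$ the costs have conditional mean zero, so the expected regret is at least $\E\|S_N\|$. Finally, $\E[S_N\mid\eps]=M/4$, and Jensen's inequality concludes the proof.
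\end{proof}

\begin{lemma}\label{lem:K}
If $K\ge\alpha^{-9}$, then $V_T(\alpha,K,0)\ge\Rad(\min\{T,N\})$ for an integer $N\gtrsim(\log K)/\alpha^2$.
\end{lemma}

\begin{proof}
Let $m$ be the power of two in $(\frac1{6\alpha^2},\frac1{3\alpha^2}]$, let $L=\lfloor\frac19\log_2K\rfloor\ge1$, and let $N=mL$. For $m\ge2$, polynomials of degree at most three over $\mathbb F_m$ give a $4$-wise independent vector $\sigma$ of $m$ uniform signs, supported on at most $m^4$ points. Its second and fourth moments and H\"older's inequality give
\[
\E|\ip{\sigma,a}|\ge|a|_2/\sqrt3\ge\alpha|a|_1\qquad(a\in\R^m).
\]
For $m=1$ the same holds with $\sigma=1$.

Let $\mathcal H\subset\{\pm1\}^N$ consist of all $(s_1\sigma,\dots,s_L\sigma)$ with $s\in\{\pm1\}^L$ and $\sigma$ in the support. Then $|\mathcal H|\le\alpha^{-8}2^L\le K$. For $a=(a^1,\dots,a^L)\in\R^N$,
\[
\max_{H\in\mathcal H}\ip{H,a}\ge\E\sum_j|\ip{\sigma,a^j}|\ge\alpha|a|_1.
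\]
By separation, the convex hull of $\mathcal H$ contains $[-\alpha,\alpha]^N$.

Take $M\in\cM_{\min\{T,N\}}$, and choose $u_t\in\cB$ with $\ip{b_t,u_t}=\|b_t\|$. Use the costs $c_t=\eps_tb_t$ and the hints $H_tu_t$ for $H\in\mathcal H$, and then pad. For every outcome of the signs, some convex combination of the hints equals $\alpha\eps_tu_t$ in all unpadded rounds. So the input is admissible. The hints in round $t$ depend only on earlier signs, so the expected regret is at least $\E\|M\|$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By Theorem~\ref{thm:amplify}, it remains to show $V_T\gtrsim\Rad(\tau)$. Since $\Rad$ is subadditive, we may treat the two summands of $\tau_0$ separately and ignore constant factors in them. Lemma~\ref{lem:B} handles $B/\alpha$. Lemma~\ref{lem:K} handles $\log(K/\alpha)/\alpha^2$ when $K\ge\alpha^{-9}$.

If $K<\alpha^{-9}$, this summand is at most $10\,m\log(1/\alpha)$, where $m=\lceil\alpha^{-2}\rceil\le2\alpha T$. Proposition~\ref{prop:phi}(d) gives both $\Lambda_\alpha(m)\gtrsim\alpha m$ and $\Lambda_\alpha(m)\ge\Rad(m)-2\alpha m$. Hence $\Lambda_\alpha(m)\gtrsim\Rad(m)$. Theorem~\ref{thm:amplify} with $n=m$ now yields
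\[
V_T\gtrsim\lceil\log(1/\alpha)\rceil\,\Rad(m)\ge\Rad\big(m\lceil\log(1/\alpha)\rceil\big).\qedhere
\]
\end{proof}

\section{Applications of the characterization}\label{sec:apps}

\subsection{Which bodies benefit from hints}

The \emph{modulus of smoothness} of the cost norm is
\[
\rho(s)=\sup\Big\{\tfrac12\big(\|v+sb\|+\|v-sb\|\big)-1:\ \|v\|=1,\ \|b\|\le1\Big\}.
\]
Lindenstrauss's formula \cite{lind} states that $\rho(s)=\sup_{0\le a\le2}(sa/2-\delta_\cB(a))$, where $\delta_\cB$ is the modulus of convexity of $\cB$. Thus $\cB$ is strictly convex (its boundary contains no segment) if and only if $\rho(s)=o(s)$ as $s\to0$. It is strongly convex ($\inf_a\delta_\cB(a)/a^2>0$) if and only if $\kappa=\sup_{s>0}\rho(s)/s^2$ is finite.

\begin{proposition}\label{prop:rho}
For all $n\ge1$,
\[
\alpha n\,\rho\Big(\frac1{\alpha\sqrt n}\Big)\ \lesssim\ \Lambda_\alpha(n)\ \lesssim\ \min\Big\{d\,\alpha n\,\rho\Big(\frac1{\alpha\sqrt n}\Big),\ \frac\kappa\alpha\Big\}.
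\]
\end{proposition}

\begin{proof}
Since $\phi(r,1)=r\rho(1/r)$, Proposition~\ref{prop:phi}(c) gives $\rho(As)\lesssim(1+A^2)\rho(s)$ for all $A\ge0$. For the lower bound take $M=(\sum_i\eps_i)b$. Jensen's inequality and $\E|\sum_i\eps_i|\ge\sqrt{n/2}$ give $\phi(r,n)\ge r\rho(\sqrt{n/2}/r)\gtrsim r\rho(\sqrt n/r)$.

If $Z$ has mean zero and $\|z\|=r$, then $\E\|z-Z\|\ge r$. Therefore
\begin{equation}\label{eq:rho}
\E\|z+Z\|-r\le2r\,\E\rho(\|Z\|/r)\lesssim\big(1+\E\|Z\|^2/n\big)\,r\rho(\sqrt n/r).
\end{equation}
By John's theorem, $\E\|M\|^2\le dn$ for $M\in\cM_n$, which gives the first upper bound. For the second, Proposition~\ref{prop:phi}(b) gives $\phi(r,n)\lesssim n\psi(r,1)\le nr\rho(1/r)\le\kappa n/r$.
\end{proof}

\begin{corr}\label{cor:iff}
Fix $\cB$, $\alpha$, $K$ and $B$, and let $T\to\infty$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\kappa/\alpha\lesssim\liminf V_T/\log T\le\limsup V_T/\log T\lesssim\kappa/\alpha$. In particular, $V_T=O(\log T)$ if $\cB$ is strongly convex, and $V_T/\log T\to\infty$ otherwise.
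\item $V_T=o(\sqrt T)$ if $\cB$ is strictly convex, and $V_T=\Theta(\sqrt T)$ otherwise.
\end{enumerate}
\end{corr}

\begin{proof}
The term $\Rad(\tau)$ stays bounded. By Theorem~\ref{thm:main}, both limits in (a) are therefore comparable to $\sup_n\Lambda_\alpha(n)$, which is $\lesssim\kappa/\alpha$. For $s\le1$, taking $n=\lfloor(\alpha s)^{-2}\rfloor$ in Proposition~\ref{prop:rho} gives $\Lambda_\alpha(n)\gtrsim\rho(s)/(\alpha s^2)$. For $s>1$ we have $\rho(s)/s^2\le1$, while $\sup_n\Lambda_\alpha(n)\gtrsim1/\alpha$ by Proposition~\ref{prop:phi}(d). This proves (a).

By convexity, $\rho(s)/s$ has a limit as $s\to0$. Proposition~\ref{prop:rho} gives $\Lambda_\alpha(n)=o(\sqrt n)$ if the limit is zero and $\Lambda_\alpha(n)=\Theta(\sqrt n)$ otherwise. Theorem~\ref{thm:main} then gives (b).
\end{proof}

\paragraph{Examples.}
For the Euclidean ball, $\Rad(n)\asymp\sqrt n$ and $\Lambda_\alpha(n)\asymp\min\{\sqrt n,1/\alpha\}$. For $T\ge\alpha^{-3}$, Theorem~\ref{thm:main} becomes
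\[
V_T\asymp\min\Big\{\sqrt T,\ \sqrt{\frac B\alpha}+\frac{\sqrt{\log K}}\alpha\Big\}+\frac{\log T}\alpha.
\]
For unit costs, this removes the factors $\sqrt{\log T}$ and $\log\log T$ from the bound of \cite{many}.

For the $\ell_q$ ball in $\R^d$, fix $2<q<\infty$ and $\alpha$, and let $K=1$ and $B=0$. Then, uniformly in $d$,
\[
V_T=\Theta\big((T\min\{T,d\})^{\frac{q-2}{2q-2}}\big).
\]
To see this, let $p=q/(q-1)$. Clarkson's inequality gives $\rho(s)\le s^p$ and $\E\|M\|^p\le n$, and comparison with $\ell_2$ gives $\E\|M\|^p\le n^{p/2}d^{1-p/2}$. By \eqref{eq:rho}, $\Lambda_\alpha(n)\le2\alpha^{1-p}(n\min\{n,d\})^{1-p/2}$. Conversely, put $z$ on one axis and make $\lfloor n/m\rfloor$ steps along each of $m=\min\{n,d-1\}$ other axes. Jensen's inequality gives $\E\|z+M\|\ge\big((\alpha n)^p+m(\lfloor n/m\rfloor/2)^{p/2}\big)^{1/p}$, which matches. For $d\ge T$ this is the rate of \cite{imperfect}. For fixed $d$ it has the exponent obtained for stochastic costs in \cite{ti}.

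\subsection{An efficient algorithm in fixed dimension}

The potential $\Phi_j$ may be hard to compute. At the price of a factor depending on the dimension, we can use follow-the-perturbed-leader \cite{kv}, in the random playout form of \cite{rss}. Fix a Euclidean norm with $|c|\le\|c\|$ for all $c$. Let $\gamma$ be a standard Gaussian vector for it, and let $\beta=\E\|\gamma\|^2\ge1$. John's ellipsoid gives $\beta\le d^2$.

\begin{theorem}
In Algorithm~\ref{alg}, draw a fresh $\gamma$ in each round and let $y_t$ minimize $\ip{S_{t-1}+\sqrt{2\pi(2n-1-t)}\,\gamma,\,u}$ over $u\in\cB$. Erase rounds as in Section~\ref{sec:upper}. On every fixed admissible input,
\[
\E\,\regret_T\lesssim\beta\Big(\sqrt\tau+\sum_{2^k\le T}\alpha2^k\rho\big(\alpha^{-1}2^{-k/2}\big)\Big).
\]
This is at most $O(\beta)$ times the upper bound of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Condition on which rounds are retained, so that the sums $S_t$ are deterministic. Let $\tilde\Phi_j(z)=\E\|z+\sqrt{2\pi j}\,\gamma\|$. Then $-\E y_t\in\partial\tilde\Phi_{2n-1-t}(S_{t-1})$. Given the sign $\eps$ of its component along $c$, the vector $\sqrt{2\pi}\gamma$ has mean $2\eps c/|c|$. Since $|c|\le1$, Jensen's inequality shows that $\tilde\Phi$ satisfies \eqref{eq:relax}.

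So Lemma~\ref{lem:base} holds in expectation for $\tilde\Phi$. Its last term becomes $O(\sqrt{\beta n})$ for $r=0$. For $r>0$ it becomes $O(\beta r\rho(\sqrt n/r))$, by \eqref{eq:rho} and the proof of Proposition~\ref{prop:phi}(a). Lemma~\ref{lem:prod} holds for every outcome. The proof of Theorem~\ref{thm:upper} therefore applies to $\E G_t$ and $\E\regret_t$. The additive $1$ per epoch is absorbed because $\rho(s)\gtrsim\min\{s,s^2\}$, by Proposition~\ref{prop:phi}(d) with $n=1$. The last claim follows from Proposition~\ref{prop:rho}.
\end{proof}

\subsection{Querying few hints}

Suppose that $K=1$, that $\ip{c_t,h_t}\ge\alpha$ in every round for a known $\alpha$, and that the learner sees $h_t$ only if it asks. The next theorem extends the Euclidean threshold of \cite{sublinear} to all norms.

\begin{theorem}
The upper bound of Theorem~\ref{thm:main} (with $B=0$) can be attained in expectation using $O(\Rad(T)/\alpha)$ expected queries. Any algorithm that makes at most $Q$ expected queries on every input has expected regret at least $\Rad(T)/2-\alpha Q$ on some input.
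\end{theorem}

\begin{proof}
For the lower bound, take $M\in\cM_T$ attaining $\Rad(T)$, vectors $u_t,v_t$ as in \eqref{eq:uv}, and further independent signs $\zeta_t$. Let $h_t=\zeta_tu_t$ and $c_t=\alpha\zeta_tv_t+\eps_tb_t/2$. The learner's conditional expected cost is zero without a query and at least $-\alpha$ with one. Also $\E\|S_T\|\ge\E\|M\|/2$, by Jensen's inequality.

For the upper bound, run the weight update of Algorithm~\ref{alg} with $g_{t,1}=\ip{c_t,y_t}+\alpha$. In epoch $k$, of length $n=2^k$, put $\lambda=\min\{1,4\Rad(2n)/(\alpha n)\}$. With probability $\lambda p_1/W$ query and play $-h_t$, and otherwise play $y_t$. The bound on the queries follows from Proposition~\ref{prop:phi}(e).

Let $D_k$ and $E_k$ be the increases during epoch $k$ of our expected regret and of the base learner's regret. Let $P_k=\sum\bar g_t$ over the epoch, and let $U_k=2\phi(\|S_{n-1}\|/2,n)$. Then $D_k\le E_k-\lambda P_k$. Lemmas~\ref{lem:base} and~\ref{lem:prod} give $E_k\le U_k$ and $D_k\le U_k+1$. We claim that each complete epoch with $n\ge C_0\tau_0$ satisfies
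\begin{equation}\label{eq:query}
D_k+U_{k+1}-U_k\le1+2\phi(\alpha n/8,2n)\lesssim\Lambda_\alpha(2n).
\end{equation}
If $\|S_{2n-1}\|>\alpha n/4$, this follows from the monotonicity of $\phi$. Otherwise Lemma~\ref{lem:prod} and \eqref{eq:burn} give
\[
E_k-P_k\le\|S_{2n-1}\|-\alpha n+10\sqrt{n\ell}\le-\alpha n/2.
\]
Hence $D_k\le(1-\lambda)E_k+\lambda(E_k-P_k)\le U_k-\lambda\alpha n/2$. The left side of \eqref{eq:query} is then at most $2\Rad(2n)-\lambda\alpha n/2$. This is zero if $\lambda<1$, and at most $2\phi(\alpha n/8,2n)$ if $\lambda=1$, by Proposition~\ref{prop:phi}(d).

For $n<C_0\tau_0$, the left side of \eqref{eq:query} is at most $1+2\Rad(2n)$. Sum over all epochs but the last, use $D_k\le U_k+1$ for the last, and note that $U_0=2$.
\end{proof}

\subsection{Growing costs without hints}

Kerdreux et al.\ \cite{kerdreux} remarked that hints and the growth condition of \cite{huang} lead to the same upper bounds on uniformly convex sets. In fact the two minimax values agree in every norm, up to $O(\log\log T)$.

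\begin{corr}
Let $V'_T$ be the minimax regret without hints, under the promise that $\|S_t\|\ge\alpha t$ for all $t$. Then
\[
\max_{n\le T}\Lambda_\alpha(n)\log\frac{eT}n\ \lesssim\ V'_T\ \lesssim\ \sum_{2^k\le T}\Lambda_\alpha(2^k).
\]
\end{corr}

\begin{proof}
A fixed hint forces $\|S_t\|\ge\ip{S_t,h}\ge\alpha t$, so $V'_T\ge\Vfix_T$ and Theorem~\ref{thm:amplify} applies. For the upper bound, run the base learner and apply Lemma~\ref{lem:base} with $r=\|S_{n-1}\|$. The first epoch costs at most $2$, and each later one at most $2\phi(\alpha n/4,n)\lesssim\Lambda_\alpha(n)$.
\end{proof}

\section{Conclusions}

In every norm, weakly correlated hints reduce the regret of OLO to a local complexity of the action set. Additional hints and bad hints only postpone this reduction. We have not closed the factor $O(\log\log T)$ between the two sides of Theorem~\ref{thm:main}, which can appear when $\Lambda_\alpha$ grows slowly and irregularly. It also remains to give a dimension-free characterization when the cost norm is unrelated to the action set, and to extend the upper bound to the weaker promise $\ip{c_t,h_t}\ge\alpha\|c_t\|^2$ for costs of varying length.

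\appendix
\section{Properties of the local complexity}\label{app:prop}

We first show that long steps can be simulated by short ones.

\begin{lemma}\label{lem:embed}
Let $M\in\cM_n$ and let $A\ge1$ be an integer. There is $M'\in\cM_{2A^2n}$, each of whose steps is zero or a step of $M$, such that every convex $f:\R^d\to\R$ satisfies
\[
\E f(M')-f(0)\ge\tfrac12\big(\E f(AM)-f(0)\big).
\]
\end{lemma}

\begin{proof}
Run a simple random walk along $b_1$ until it has moved $\pm A$ units, and call the exit sign $\eps_1$. Continue along $b_2(\eps_1)$, and so on, using zero steps after the $n$th exit. Let $M'$ be the position after $2A^2n$ steps.

Each exit time has mean $A^2$, and by symmetry the exit times are independent of the exit signs. By Markov's inequality, $M'=AM$ on an event of probability at least $1/2$ that is independent of the exit signs. Both $M$ and $M'$ have mean zero, so we may subtract a supporting affine function and assume $f\ge0=f(0)$. The claim follows.
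\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
(a) For a unit vector $v$ and $r'\ge r$ we have $\|r'v+M\|\le\|rv+M\|+r'-r$. This gives the monotonicity, and the stated inequality when $\|z\|\ge r$. When $\|z\|<r$, use that the convex function $z\mapsto\E\|z+M\|$ attains its maximum over the ball of radius $r$ on the boundary.

(b)--(d) We first prove the corresponding facts for $\psi$. It is nonincreasing in $r$ by definition. Steps in $h^\perp$ preserve the constraint $\ip{z,h}\ge r$, so conditioning on an initial block of steps shows that $\psi$ is subadditive in $n$.

Let $A\ge1$ be an integer and let $(h,z,M)$ be feasible for $\psi(r/A,n)$. Lemma~\ref{lem:embed} with $f=\|Az+\cdot\|$ gives $A(\E\|z+M\|-\|z\|)\le2\psi(r,2A^2n)\le4A^2\psi(r,n)$. Hence
\begin{equation}\label{eq:psi1}
\psi(r/A,n)\le4A\,\psi(r,n).
\end{equation}
Rounding up extends this to real $A\ge1$, with constant $8$.

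Let $v$ be any unit vector, and choose $h\in\cB$ with $\ip{v,h}=1$. Since $d\ge2$, there is a unit vector $b\in h^\perp$. Taking $z=rv$ and $M=(\sum_i\eps_i)b$ gives $\psi(r,n)\ge\sqrt{n/2}-2r$. This is at least $\sqrt n/5$ for $r\le\sqrt n/4$. For larger $r$, apply \eqref{eq:psi1} with $A=4r/\sqrt n$. We obtain
\begin{equation}\label{eq:psi2}
\psi(r,n)\gtrsim\min\{\sqrt n,n/r\}.
\end{equation}

Since $\ip{z,h}\ge r$ implies $\|z\|\ge r$, part (a) gives $\psi\le\phi$. For the converse, take $v,h$ as above and any $M\in\cM_n$. Write $M=\mu v+2M^\circ$, where $\mu=\ip{M,h}$. The steps of $M^\circ$ are $(b_i-\ip{b_i,h}v)/2$, which lie in $h^\perp$ and have norm at most one. Also $\E\mu=0$ and $\E\mu^2\le n$. By the triangle inequality,
\begin{align*}
\E\|rv+M\|-r&\le\Big(\E\Big|\frac r2+\mu\Big|-\frac r2\Big)+2\Big(\E\Big\|\frac r4v+M^\circ\Big\|-\frac r4\Big)\\
&\le\sqrt{r^2/4+n}-r/2+2\psi(r/4,n)\\
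&\le\min\{\sqrt n,n/r\}+2\psi(r/4,n).
\end{align*}
By \eqref{eq:psi1} and \eqref{eq:psi2} this is $\lesssim\psi(r,n)$, which proves (b). Now (c) follows from \eqref{eq:psi1}, and the first claim of (d) from \eqref{eq:psi2}. The second claim of (d) is the triangle inequality.

(e) Monotonicity follows by appending zero steps, and subadditivity from the triangle inequality. Lemma~\ref{lem:embed} with $A=4$ and $f=\|\cdot\|$ gives $\Rad(32n)\ge2\Rad(n)$. The dyadic sum is therefore dominated by a geometric series.
\end{proof}

\end{document}
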